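# A Higher-Order Derivative Test for Calmness Moduli and Other Local Properties of Analytic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether calmness moduli of nonlinear programs can be expressed through the derivatives of the data at the nominal point. For real analytic data the answer is affirmative, without convexity, constraint qualifications, uniqueness or genericity. First, for a maximum of finitely many analytic functions, we describe the outer limit of subdifferentials by Taylor polynomials of sufficiently high degree. Second, we prove that every local property which can be written with polynomial inequalities and quantifiers is decided by finitely many tests, each of which looks for the first nonzero term in a sequence of polynomials in the Taylor coefficients. This yields one computable sequence of semialgebraic formulas, each involving finitely many derivatives, which from some index on gives the exact calmness modulus of the local minimizer mapping (the argmin mapping, in the convex case). The norm is assumed semialgebraic, and semi-infinite programs with a semialgebraic index set and finitely many active indices are included. The index depends on the data, but it is bounded on compact analytic families. Examples show that no fixed order of derivatives suffices and that analyticity cannot be relaxed to $\mathcal C^\infty$ smoothness.

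**Keywords** Calmness · Local error bounds · Point-based formulas · Argmin mapping · Semi-infinite programming · Analytic functions

**Mathematics Subject Classification** 90C31 · 49J53 · 90C34 · 32B20 · 03C10

## 1 Introduction

A stability modulus is defined by looking at all nearby problems. A *point-based* formula expresses it through the nominal data at the nominal point. Such a formula for the calmness modulus of finite linear systems was given in [2]. Cánovas, Henrion, López and Parra [1] obtained one for the argmin mapping of linear programs with several optimal solutions, together with estimates for differentiable systems. They asked for point-based results in three further directions: outer limits of subdifferentials of max-functions, argmin mappings of nonlinear programs, and semi-infinite problems.

Concerning the first direction, Li, Meng and Yang [3] proved that the outer limit determines the error bound modulus of a lower-$\mathcal C^1$ function. Eberhard, Roshchina and Sang [4] improved the inner estimate of [1]. First- and second-order conditions for calmness are due to Gfrerer [5]. Recently Camacho [6] proposed an exact second-order formula for convex systems, but Example 3.1 below shows that no such formula can hold without further hypotheses. For the other two directions, see the obstacles described by Klatte and Kummer [7] and the estimates in [8].

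The usual approach to local problems, as in Arnold's notion of algebraic solvability [9], discards a set of data of infinite codimension and replaces the remaining data by a Taylor polynomial. Problems with dependent constraints and non-isolated solutions may well lie in the discarded set. Example 3.2 is a calm analytic system none of whose Taylor truncations of degree at least two is calm.

Our main result needs no exceptional set. Its model is the classical test for an extremum of an analytic function of one variable: the first nonzero derivative decides, and if there is none the function is constant. Theorem 4.1 shows that a finite succession of searches of this kind decides every *elementary* local property of analytic data in any number of variables. Elementary means expressible by polynomial inequalities, Boolean connectives and quantifiers.

Cutting off the searches produces a computable sequence of point-based formulas that does not depend on the data. For each analytic datum these formulas are exact from some index on, and the index is uniform on compact analytic families (Theorem 4.2). Theorem 5.1 applies this to the calmness modulus of the local minimizer mapping, for ordinary programs and for semi-infinite programs with finitely many active indices. For the outer limit of subdifferentials, Theorem 3.1 gives the formulas explicitly. The general formulas are not claimed to be efficient, and we give no bound for the index.

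The proof of Theorem 4.1 follows the elimination method of Denef and van den Dries [10], which alternates Weierstrass preparation with the Tarski–Seidenberg theorem. Versions over non-archimedean real closed fields appear in [11,12], and the division argument in Lemma 4.1 is Hironaka's (see [13]). In [10–12] the ring of series is fixed in advance. Here the series is the input of a single procedure, which sees it only through polynomial tests on its coefficients at one point. To achieve this, we replace the compactness argument of [10] by a choice among finitely many rescalings.

Section 2 fixes the notation and states the results that we use. Section 3 treats max-functions and contains the examples. Section 4 proves the general theorem, and Sect. 5 applies it to the argmin mapping. Open questions and conclusions are in Sects. 6 and 7.

## 2 Preliminaries

The space $\mathbb R^n$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The corresponding distances are $d$ and $d_*$, and $u'x$ is the inner product. We set $d(x,\emptyset)=+\infty$, $1/0=+\infty$ and $1/(+\infty)=0$.

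Throughout, *semialgebraic* means defined by a Boolean combination of polynomial inequalities with rational coefficients. The norm is arbitrary in Sects. 2 and 3. Afterwards it is assumed semialgebraic, as the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms are.

A mapping $\mathcal M$ between metric spaces is *calm* at a point $(\bar y,\bar x)$ of its graph if, for some $\kappa\ge0$,

$$d(x,\mathcal M(\bar y))\le\kappa\, d(y,\bar y)\quad\text{for all }(y,x)\in\operatorname{gph}\mathcal M\text{ near }(\bar y,\bar x).$$

The infimum of these $\kappa$ is the *calmness modulus* $\operatorname{clm}\mathcal M(\bar y,\bar x)\in[0,+\infty]$.

### 2.1 Preliminaries on the Feasible Set Mapping

For $\mathcal C^1$ functions $g_1,\dots,g_m$, put

$$\mathcal F(b):=\{x: g_i(x)\le b_i,\ i=1,\dots,m\},\qquad g:=\max_i g_i,$$

with the supremum norm on $b$. Let $I(x):=\{i:g_i(x)=g(x)\}$, so that $\partial g(x)=\operatorname{conv}\{\nabla g_i(x):i\in I(x)\}$. The outer limit of subdifferentials is

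$$\partial^>g(\bar x):=\limsup_{x\to\bar x,\ g(x)>g(\bar x)}\partial g(x).$$

**Theorem 2.1** ([1, Theorem 2.1] and [3]) *If $g(\bar x)=0$, then* $\operatorname{clm}\mathcal F(0,\bar x)=1/d_*(0,\partial^>g(\bar x))$.

*Proof* The inequality "$\le$" is in [1]. Since [3] uses the Euclidean norm, we repeat the argument for "$\ge$". Let $\kappa$ be a calmness constant, and let $u=\lim u_r$ with $u_r\in\partial g(x_r)$, $g(x_r)>0$ and $x_r\to\bar x$. Let $p_r$ be a point of $\mathcal F(0)$ nearest to $x_r$. Averaging the inequalities $g_i(p_r)\le0$ over $i\in I(x_r)$ gives

$$g(x_r)\le u_r'(x_r-p_r)+o(\|x_r-p_r\|)\le(\|u\|_*+o(1))\,\kappa\, g(x_r).$$

Hence $\kappa\|u\|_*\ge1$. □

### 2.2 Preliminaries on the Argmin Mapping

Let $T\subset\mathbb R^{n_0}$ be a compact semialgebraic set and let $O\subset\mathbb R^n$ be open. Given continuous functions $f$ on $O$ and $g$ on $O\times T$, consider

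$$P(c,b):\qquad\min\ f(x)+c'x\quad\text{s.t.}\quad g(x,t)\le b(t),\ t\in T.\tag{1}$$

The parameter $(c,b)\in\mathbb R^n\times C(T)$ has norm $\max\{\|c\|_*,\|b\|_\infty\}$, and its nominal value is $(0,0)$. A finite set $T$ gives an ordinary nonlinear program.

We write $\mathcal S(c,b)$ for the set of local minimizers of $P(c,b)$. When the problem is convex, $\mathcal S$ is the argmin mapping. The set of active indices is $T(\bar x):=\{t\in T:g(\bar x,t)=0\}$.

### 2.3 Preliminaries on Analytic Functions

Let $\mathbb R_{\rm an}$ be the ordered real field together with the restrictions to $[-1,1]^p$, $p\in\mathbb N$, of all functions analytic near that cube. A set is *definable* if a first-order formula of this structure describes it. We use the following facts.

**(A)** (Tarski–Seidenberg [14]) Quantifiers can be eliminated from semialgebraic conditions by an algorithm. The result is valid over every real closed field.

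**(B)** [10,15] A definable subset of $\mathbb R$ is a finite union of points and intervals. If $\mu(\omega,\rho)$ is a definable function, there is a finite set $Q\subset\mathbb Q$ with the following property. For each $\omega$, either $\mu(\omega,\rho)=0$ for all small $\rho>0$, or $\mu(\omega,\rho)/\rho^{q}$ has a finite nonzero limit as $\rho\downarrow0$ for some $q\in Q$.

**(C)** [16, Sect. 2] Let $\mathbb K=\mathbb R((\sigma^{\mathbb Q}))$ be the real closed field of Hahn series, ordered so that $\sigma$ is a positive infinitesimal. Let $\mathfrak m$ be its set of infinitesimals. Every formal power series with real coefficients can be evaluated at tuples from $\mathfrak m$, compatibly with sums, products and substitution. With analytic functions acting through their Taylor series, $\mathbb K$ satisfies the same first-order sentences with real parameters as $\mathbb R_{\rm an}$.

**(D)** (Frisch [17]) The ring of germs of real analytic functions along a compact cube is Noetherian.

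A *compact analytic family* consists of the germs at $\xi=0$ of $H(\omega,\bar x+\xi)$. Here $(\omega,\bar x)$ ranges over a compact set, and $H$ is analytic on a neighborhood of that set.

## 3 Outer Limits of Subdifferentials and Calmness Modulus of Analytic Systems

We begin with the case in which the formulas can be written down directly. Assume that the $g_i$ are $\mathcal C^k$. For $i\in I(\bar x)$, let $P_i^k$ be the Taylor polynomial of degree $k$ of $\xi\mapsto g_i(\bar x+\xi)-g(\bar x)$, and put $P^k:=\max_{i\in I(\bar x)}P^k_i$.

Let $\mathcal D_k(\bar x)$ be the family of nonempty sets $D\subseteq I(\bar x)$ for which there are $0\ne\xi_r\to0$ with

$$\liminf_{r\to\infty}\frac{P^k(\xi_r)}{\|\xi_r\|^k}>0,\qquad\lim_{r\to\infty}\frac{P_i^k(\xi_r)}{P^k(\xi_r)}=1\quad(i\in D).\tag{2}$$

Condition (2) does not depend on the norm. By (A), it is a semialgebraic condition on the derivatives of order at most $k$ at $\bar x$. Define

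$$\mathcal O_k(\bar x):=\bigcup_{D\in\mathcal D_k(\bar x)}\operatorname{conv}\{\nabla g_i(\bar x):i\in D\}.$$

The family $\mathcal D_1(\bar x)$ consists of the nonempty subsets of members of the family $\mathcal D(\bar x)$ of [1]. Thus the case $k=1$ of (i) below is the inclusion asked for in [1] and proved in [4].

**Theorem 3.1** *The following statements hold.*

(i) *If the $g_i$ are $\mathcal C^k$, then* $\mathcal O_1(\bar x)\subseteq\dots\subseteq\mathcal O_k(\bar x)\subseteq\partial^>g(\bar x)$.

(ii) *If the $g_i$ are analytic, there is $k_0$ such that $\partial^>g(\bar x)=\mathcal O_k(\bar x)$ for all $k\ge k_0$. If also $g(\bar x)=0$, then for these $k$*

$$\operatorname{clm}\mathcal F(0,\bar x)=\Big(\min_{D\in\mathcal D_k(\bar x)}d_*\big(0,\operatorname{conv}\{\nabla g_i(\bar x):i\in D\}\big)\Big)^{-1}.$$

*One $k_0$ serves all the members of a compact analytic family.*

*Proof* We may use the Euclidean norm in (2) and assume $g(\bar x)=0$. By Taylor's theorem, (2) is equivalent to the same condition with $g_i(\bar x+\cdot)$ and $g(\bar x+\cdot)$ in place of $P_i^k$ and $P^k$. In particular, the families $\mathcal D_k(\bar x)$ increase with $k$.

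(i) Take $D\in\mathcal D_k(\bar x)$ and a convex combination $u=\sum_{i\in D}\lambda_i\nabla g_i(\bar x)$. Put $x_r:=\bar x+\xi_r$ and $\gamma_r:=g(x_r)>0$. Let $L>0$ be a Lipschitz constant of $g$ near $\bar x$, and set $\rho_r:=\gamma_r/(2L)$.

On the ball $\|x-x_r\|\le\rho_r$ we have $g>0$. Since $g_i(x_r)=\gamma_r+o(\gamma_r)$ for $i\in D$, there are positive numbers $\eta_r\to0$ such that, on this ball,

$$g(x)\ge\sum_{i\in D}\lambda_ig_i(x)\ge\gamma_r+u'(x-x_r)-\eta_r\rho_r.$$

The function $g(x)-u'(x-x_r)+2\eta_r\|x-x_r\|^2/\rho_r$ equals $\gamma_r$ at the center and exceeds $\gamma_r$ on the boundary. It therefore has an interior minimizer $\hat x_r$, and $d(u,\partial g(\hat x_r))\le4\eta_r$. Hence $u\in\partial^>g(\bar x)$.

(ii) Let $u=\lim u_r$ with $u_r\in\partial g(x_r)$, $g(x_r)>0$ and $x_r\to\bar x$. Along a subsequence, $I(x_r)$ is a fixed set $D\subseteq I(\bar x)$. Then $u\in\operatorname{conv}\{\nabla g_i(\bar x):i\in D\}$. The function

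$$\mu(\rho):=\sup\{g(x)-g(\bar x):\ \|x-\bar x\|\le\rho,\ I(x)=D\}$$

is definable and positive for small $\rho>0$. By (B), $\mu(\rho)\ge\gamma\rho^q$ for some $\gamma>0$, some $q$ and all small $\rho$. Points at which half of the supremum is exceeded show that $D\in\mathcal D_k(\bar x)$ for all $k\ge q$.

There are finitely many sets $D$. In a compact analytic family, $\mu$ is also definable in $(\omega,\bar x)$, so (B) leaves only finitely many exponents $q$. The formula for the modulus follows from Theorem 2.1. □

The following examples, in $\mathbb R^2$ with the Euclidean norm and $\bar x=0$, delimit what a point-based formula can do. They also apply to $\mathcal S$, because $\operatorname{clm}\mathcal S=\operatorname{clm}\mathcal F$ when $f=0$.

*Example 3.1* Let $k\ge4$ be even, let $\psi(x_1)=x_1^k$, and consider

$$g_1=x_2+x_1^2+\psi(x_1),\qquad g_2^{\pm}=2g_1\pm\psi(x_1).$$

Both systems consist of convex polynomials and have a Slater point. Their derivatives at $0$ agree up to order $k-1$.

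With the plus sign, only $g_2^+$ is active where $g>0$. So $\partial^>g(0)=\{(0,2)\}$ and the modulus is $1/2$. With the minus sign, $g_1=g_2^-=\psi(x_1)>0$ at the points $(x_1,-x_1^2)$, $x_1\neq0$. So $\partial^>g(0)=\{0\}\times[1,2]$ and the modulus is $1$.

Hence no fixed order of derivatives determines the modulus. In particular, [6, Theorem 3.5], which uses only first and second derivatives, cannot hold as stated.

The same computation applies to $\psi(x_1)=e^{-1/x_1^2}$. It gives two $\mathcal C^\infty$ systems with identical Taylor series and different moduli.

*Example 3.2* Let $g_1=x_2+x_1^2$ and $g_2=-e^{x_1}g_1$. Then $\partial^>g(0)=\{(0,1),(0,-1)\}$, and the modulus is $1$. For $k\ge2$, the Taylor polynomials of degree $k$ are $g_1$ and

$$-g_1\sum_{j<k}\frac{x_1^j}{j!}+\frac{x_1^{k+1}}{(k-1)!}.$$

The truncated system has no feasible point with $x_1>0$. At $(x_1,-x_1^2)$, $x_1>0$, its residual is of order $x_1^{k+1}$, while the distance to its feasible set is at least $x_1$. So none of these truncations is calm. An exact formula therefore cannot consist in computing the modulus of the truncated problem.

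## 4 A Derivative Test for Local Properties

### 4.1 Elementary Properties and the Main Theorems

Let $h$ be the germ at $0$ of an analytic map $\mathbb R^n\to\mathbb R^m$, and let $s\in\mathbb R^q$ be a parameter.

**Definition 4.1** An *elementary formula* $\varphi(h,s,\varepsilon)$ is built, using Boolean connectives and quantifiers over real variables, from polynomial inequalities with rational coefficients in

- $\varepsilon$, $s$ and the quantified variables;
- finitely many values $\partial^\alpha h_i(x_1,\dots,x_n)$, where $x_1,\dots,x_n$ are variables quantified over $[-\varepsilon,\varepsilon]$.

The pair $(h,s)$ has the *elementary local property* $\varphi$ if $\varphi(h,s,\varepsilon)$ holds for all sufficiently small $\varepsilon>0$.

There is no restriction on the number or the alternation of the quantifiers. Variables that are not arguments of $h$, such as multipliers or Lipschitz constants, may range over all of $\mathbb R$.

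List the components of $s$ and the Taylor coefficients of $h$ at $0$ as one sequence $\mathbf a=(a_1,a_2,\dots)$, the *input*. Each polynomial in $\mathbb Q[\mathbf a]$ involves finitely many entries.

**Definition 4.2** A *test* is a computable sequence $p_1,p_2,\ldots\in\mathbb Q[\mathbf a]$. Its *outcome* at $\mathbf a$ is the least $i$ with $p_i(\mathbf a)\ne0$, or $\infty$ if there is none.

A *derivative scheme* is an algorithm that chooses each test as a function of the previous outcomes and stops after finitely many tests, whatever outcomes it is given. It then prints a semialgebraic condition on finitely many entries of $\mathbf a$. It *accepts* $\mathbf a$ if $\mathbf a$ satisfies the condition printed for the outcomes at $\mathbf a$.

**Theorem 4.1** *From an elementary formula $\varphi$ one can construct a derivative scheme with the following property. For every analytic germ $h$ and every $s$, the scheme accepts the input of $(h,s)$ if and only if $(h,s)$ has the local property $\varphi$.*

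Call a family of germs $(h_\omega)_{\omega\in\Theta}$ *Noetherian* if all its Taylor coefficients, as functions of $\omega$, lie in one Noetherian $\mathbb R$-algebra of functions on $\Theta$. A single germ is such a family. So is a compact analytic family: partition $\Theta$ into finitely many sets contained in cubes on which (D) applies, and take the product of the algebras of restrictions.

Compactness is not always needed. The polynomials of bounded degree in $x_i$, $e^{x_i}$, $\sin x_i$ and $\cos x_i$, with arbitrary coefficients and base points, form a Noetherian family. Indeed, their Taylor coefficients lie in a finitely generated algebra.

**Theorem 4.2** *From an elementary formula $\varphi$ one can compute a sequence $Z_1,Z_2,\dots$ of semialgebraic conditions, each on $s$ and finitely many Taylor coefficients, with the following property. For every Noetherian family of analytic germs there is $k_0$ such that, for all $k\ge k_0$, $\omega\in\Theta$ and $s\in\mathbb R^q$,*

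$$(h_\omega,s)\text{ has the local property }\varphi\iff(h_\omega,s)\text{ satisfies }Z_k.$$

*Remark 4.1* The outcome $\infty$ cannot be certified from finitely many coefficients, and neither can the index $k_0$. This is unavoidable. The system of Example 3.1 with $\psi=0$ has modulus $1/2$, yet it agrees to arbitrarily high order with systems of modulus $1$.

### 4.2 Elimination of Small Variables

At each stage of a scheme, let $\Omega$ be the set of all real sequences $\mathbf a$ that produce the outcomes obtained so far. Let $\delta$ be the product of the polynomials found to be nonzero, and put $A:=\mathbb Q[\mathbf a][1/\delta]$. The elements of $A$ define functions on $\Omega$.

A sequence in $A$ is tested by testing its numerators. If an outcome designates the zero polynomial, no input produces it, and the scheme stops. The phrase *after finitely many tests* refers to a procedure that stops whatever outcomes it is given. Its conclusion concerns the updated $\Omega$ and $A$.

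All power series below are given by algorithms for their coefficients. An identity holds *on $\Omega$* if it holds coefficientwise at each $\mathbf a\in\Omega$. For a multi-index $i$, $|i|$ is the sum of its entries.

**Lemma 4.1** *Let $(F_i)_{i\in\mathbb N^n}$ be a computable family in $A[[w]]$, where $w$ is a finite tuple of variables. After finitely many tests one obtains $d\ge1$ and a computable family $B_{ij}\in A[[w]]$ such that, on $\Omega$,*

$$F_i=\sum_{|j|<d}B_{ij}F_j\qquad\text{whenever }|i|\ge d.$$

*Proof* Order the monomials in $w$ by degree and then lexicographically. We build a list $G_1,\dots,G_r$, initially empty. Each $G_l$ has lowest term $w^{\alpha_l}$ with coefficient $1$. On $\Omega$, it is a known combination of finitely many $F_j$ with coefficients in $A[[w]]$.

Divide each $F_i$ by the list. That is, go through the monomials in increasing order, and cancel any term divisible by some $w^{\alpha_l}$ by subtracting a multiple of $G_l$. A cancellation does not affect earlier monomials. We therefore obtain computable series with

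$$F_i=\sum_lQ_{il}G_l+R_i,$$

where no monomial of $R_i$ is divisible by any $w^{\alpha_l}$.

Now test the coefficients of all the $R_i$, enumerated so that those of each $R_i$ appear in increasing order. If the outcome is $\infty$, then every $R_i$ vanishes on $\Omega$. Substituting the expressions of the $G_l$ then gives the assertion.

Otherwise, the outcome designates a coefficient of some $R_i$, at a monomial $w^\alpha$, that vanishes nowhere on the new $\Omega$. The earlier coefficients of that $R_i$ vanish on $\Omega$. Delete those earlier terms, divide by the designated coefficient, append the result to the list, and repeat.

Each new $w^\alpha$ lies outside the ideal generated by $w^{\alpha_1},\dots,w^{\alpha_r}$. Ascending chains of monomial ideals are finite, so the procedure stops. □

The next lemma is Weierstrass preparation in a form that needs no tests.

**Lemma 4.2** *Let $E\in A[[w,z]]$, with $z$ a single variable, satisfy $E\equiv z^e$ modulo the ideal $(w)$. Then one can compute $Q\equiv1$ modulo $(w)$ such that $QE$ is a monic polynomial of degree $e$ in $z$.*

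*Proof* Let $\Delta$ be the operator that deletes the terms of $z$-degree less than $e$ and divides by $z^e$. Put $H:=E-z^e$, $Q_0:=1$ and $Q_{r+1}:=\Delta(Q_rH)$. Since $Q_r\in(w)^r$, the series $Q:=\sum_r(-1)^rQ_r$ is well defined and computable. Moreover, $\Delta(QE)=Q+\Delta(QH)=1$. □

From now on, a *series in* $x=(x_1,\dots,x_p)$ is an element $F$ of $A[[\sigma^{1/N},x]]$ for some $N$. By (C), it has a value $F(\mathbf a,x)\in\mathbb K$ for $\mathbf a\in\Omega$ and $x\in\mathfrak m^p$.

A subset of $\Omega\times\mathfrak m^p$ is *basic* if it is given by a Boolean combination of sign conditions on finitely many series. It is *bounded in* a group of variables if its description imposes $|y|\le\sigma^\eta$ on each variable $y$ of the group, for some rational $\eta>0$. Subscripts on a set denote its fibers.

**Proposition 4.1** *Let $X\subseteq\Omega\times\mathfrak m^p\times\mathfrak m^n$, $n\ge1$, be basic and bounded in its last $n$ variables. After finitely many tests one obtains $r\ge0$ and basic sets*

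$$U\subseteq\Omega\times\mathfrak m^p\times\mathfrak m^r,\qquad\widetilde X\subseteq\Omega\times\mathfrak m^p\times\mathfrak m^r\times\mathfrak m^{n-1},$$

*bounded in their last $r$ and last $n-1$ variables, respectively, such that:*

(i) *$U$ projects onto $\Omega\times\mathfrak m^p$;*

(ii) *if $(\mathbf a,x,v)\in U$, then $X_{\mathbf a,x}\ne\emptyset$ if and only if $\widetilde X_{\mathbf a,x,v}\ne\emptyset$;*

(iii) *$r=0$ if $p=0$.*

*Proof* Let $X$ be described by the bounds $|y_l|\le\sigma^\eta$ and by the signs of series $F_1,\dots,F_M$ in $(x,y)$.

*Step 1: finite expansions.* Write $F_\mu=\sum_iF_{\mu i}(x)y^i$. Apply Lemma 4.1 to each family $(F_{\mu i})_i$, counting the root of $\sigma$ among the variables $w$. With a common $d$ and $J:=\{j\in\mathbb N^n:|j|<d\}$, we have on $\Omega$

$$F_\mu=\sum_{j\in J}F_{\mu j}(x)\Big(y^j+\sum_{|i|\ge d}B_{\mu ij}(x)y^i\Big).\tag{3}$$

*Step 2: choice of a rescaling.* Put $L:=Md^{2n}+1$. Consider the $L$ weight vectors

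$$\lambda^\ell:=2Ld^n(1,\dots,1)+2\ell\,(1,d,\dots,d^{n-1}),\qquad\ell=1,\dots,L.$$

For each of these vectors $\lambda$,

$$\lambda\cdot i>\lambda\cdot j\qquad\text{whenever }|i|\ge d>|j|.\tag{4}$$

Indeed, $\lambda\cdot i\ge2Ld^{n+1}$, whereas $\lambda\cdot j\le2Ld^n(d-1)+2L(d^n-1)$.

Choose $N$ so that all the series in (3) are power series in $\tau:=\sigma^{1/N}$, and so that $N\eta$ is an integer with $N\eta\ge\lambda^\ell_l+2$ for all $\ell$ and $l$.

Fix $(\mathbf a,x)$. Say that $\ell$ has a *tie* at $(\mu,j,\hat\jmath)$, where $j\ne\hat\jmath$ belong to $J$, if $F_{\mu\hat\jmath}(\mathbf a,x)\ne0$ and

$$\tau<\frac{|F_{\mu j}(\mathbf a,x)|\,\tau^{\lambda^\ell\cdot j}}{|F_{\mu\hat\jmath}(\mathbf a,x)|\,\tau^{\lambda^\ell\cdot\hat\jmath}}<\tau^{-1}.$$

Distinct elements of $J$ represent distinct integers in base $d$. So changing $\ell$ multiplies this quotient by a nonzero even power of $\tau$. Each triple therefore gives a tie for at most one $\ell$. There are fewer than $L$ triples, so some $\ell$ has no tie.

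For that $\ell$, with $\lambda=\lambda^\ell$, each $\mu$ satisfies one of two alternatives.

(a) $F_{\mu j}(\mathbf a,x)=0$ for all $j\in J$.

(b) There is $j_\mu\in J$ with $F_{\mu j_\mu}(\mathbf a,x)\ne0$, and there are $v_{\mu j}\in\mathbb K$ with $|v_{\mu j}|\le\tau$, such that

$$F_{\mu j}(\mathbf a,x)\,\tau^{\lambda\cdot j}=v_{\mu j}\,F_{\mu j_\mu}(\mathbf a,x)\,\tau^{\lambda\cdot j_\mu}\qquad(j\in J,\ j\ne j_\mu).\tag{5}$$

A *case* $\nu$ specifies $\ell$ and, for each $\mu$, either alternative (a) or alternative (b) with its index $j_\mu$. Introduce variables $v=(v_{\mu j})_{\mu\le M,\,j\in J}$. Let $U_\nu$ be the basic set on which $|v_{\mu j}|\le\tau$ for all $\mu,j$ and the specified alternatives hold. We have shown that $U:=\bigcup_\nu U_\nu$ satisfies (i).

*Step 3: preparation.* Fix a case $\nu$, with weight vector $\lambda$. Make the invertible linear substitution

$$y_l=\tau^{\lambda_l}\zeta_l,\qquad\zeta:=(z_1+z_n,\dots,z_{n-1}+z_n,z_n).$$

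The bounds on $y$ are polynomial conditions on $z$. They imply $|\zeta_l|\le\tau^2$, and hence $|z_l|\le\tau$, for all $l$.

By (4), the expression in parentheses in (3) becomes $\tau^{\lambda\cdot j}(\zeta^j+\tau R_{\mu j})$ with $R_{\mu j}\in A[[\tau,x,z]]$. On $U_\nu$, alternative (a) gives $F_\mu=0$. Alternative (b) gives, by (5),

$$F_\mu=F_{\mu j_\mu}\tau^{\lambda\cdot j_\mu}E_\mu,\qquad E_\mu:=\zeta^{j_\mu}+\tau R_{\mu j_\mu}+\sum_{j\ne j_\mu}v_{\mu j}(\zeta^j+\tau R_{\mu j}).$$

Modulo $(\tau,x,v,z_1,\dots,z_{n-1})$ we have $E_\mu\equiv z_n^{|j_\mu|}$. Lemma 4.2 provides $Q_\mu$ such that $W_\mu:=Q_\mu E_\mu$ is a polynomial in $z_n$. The values of $Q_\mu$ lie in $1+\mathfrak m$, so they are positive. Consequently, on $U_\nu$ and under the bounds on $y$, the sign of $F_\mu$ is that of $F_{\mu j_\mu}W_\mu$.

*Step 4: elimination of $z_n$.* On $U_\nu$, membership in $X$ is now expressed by sign conditions on polynomials in $z_n$. Their coefficients are series in $(x,v,z_1,\dots,z_{n-1})$. The bounds already force $z_n\in\mathfrak m$, so we may let $z_n$ range over $\mathbb K$.

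By (A), the existence of a suitable $z_n$ is a Boolean combination of sign conditions on polynomials in those coefficients. Together with the bounds $|z_l|\le\tau$ for $l<n$, it defines a basic set $X_\nu$. Then

$$\widetilde X:=\bigcup_\nu\big(X_\nu\cap(U_\nu\times\mathfrak m^{n-1})\big)$$

satisfies (ii).

*Step 5: the case $p=0$.* Here each $F_{\mu j}$ belongs to $A[[\tau]]$. Test the coefficients of each of these finitely many series. Afterwards, on $\Omega$, each is either zero or a power of $\tau$ times an invertible series.

Discard the cases in which some $F_{\mu j_\mu}$ is zero. In the other cases, (5) determines $v_{\mu j}$ as a Laurent series in $\tau$ over $A$. This series is zero or has a leading coefficient that vanishes nowhere on $\Omega$. If one of these series is nonzero and has order at most $0$, then $U_\nu$ is empty, and we discard the case.

In the remaining cases, substitute these series for the corresponding $v_{\mu j}$ in $U_\nu$ and $X_\nu$, and substitute $0$ for the unused components of $v$. Properties (i) and (ii) persist, and no variable $v$ is left. □

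### 4.3 Proofs of the Main Theorems

*Proof of Theorem 4.1* A variable ranging over $\mathbb R$ can be replaced by $x/(\varepsilon^2-x^2)$ with $|x|<\varepsilon$, and the denominators can be cleared. We may thus assume that $\varphi$ is in prenex form and that all its variables range over $[-\varepsilon,\varepsilon]$.

Fix an analytic germ $h$ and a parameter $s$. For small $\varepsilon_0$, the set of $\varepsilon\in(0,\varepsilon_0)$ satisfying $\varphi(h,s,\varepsilon)$ is definable. By (B), it contains or misses an interval $(0,\varepsilon_1)$. By (C), the local property holds if and only if $\varphi(h,s,\sigma)$ is true in $\mathbb K$.

In this last sentence all variables range over $[-\sigma,\sigma]\subset\mathfrak m$, and $h$ acts through its Taylor series. The sentence therefore makes sense for any input $\mathbf a$. Its quantifier-free part defines a basic set, with $A=\mathbb Q[\mathbf a]$. It remains to decide the sentence by a scheme.

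Call a subset of $\Omega\times\mathfrak m^p$ *existential* if it is the projection of a basic set along variables in which that set is bounded. Applying a quantifier $\exists x_p\in[-\sigma,\sigma]$ to an existential set gives an existential set.

Next consider complements. Let an existential set be the projection of $X$ along $n$ variables. Apply Proposition 4.1 $n$ times, each time adjoining the new variables $v$ to $x$, and impose all the resulting conditions $U$. We obtain basic sets $U$ and $Y$ in $(\mathbf a,x,v)$. The set $U$ is bounded in $v$ and projects onto $\Omega\times\mathfrak m^p$, and

$$X_{\mathbf a,x}\ne\emptyset\iff(\mathbf a,x,v)\in Y\qquad\text{for all }(\mathbf a,x,v)\in U.\tag{6}$$

The complement of the given set is therefore the projection of $U\setminus Y$, which is existential.

Write each $\forall$ as $\neg\exists\neg$ and work outwards from the innermost quantifier. After finitely many tests, the set of $\mathbf a\in\Omega$ satisfying the sentence is existential, with $p=0$. Apply (6) once more. By Proposition 4.1(iii), no variables $v$ arise, so this set is a basic subset of $\Omega$.

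That basic set is described by the signs of finitely many series in $A[[\sigma^{1/N}]]$. Test the coefficients of each of them. On the final $\Omega$, each series is zero or has the sign of its first nonzero coefficient. This coefficient is an element of $A$. Clearing denominators by even powers of $\delta$ gives the semialgebraic condition to be printed. □

*Proof of Theorem 4.2* Run the scheme of Theorem 4.1, but inspect only the first $k$ terms of each test. Report $\infty$ when these terms all vanish. The tree of possible runs is finitely branching and has no infinite branch. By König's lemma it is finite, and so it can be computed. Acceptance by the modified scheme is thus a computable semialgebraic condition $Z_k$ on finitely many entries of $\mathbf a$.

Now take a Noetherian family, with algebra $\mathcal R$. On $\Theta\times\mathbb R^q$, the terms $p_i$ of any test are given by elements of the Noetherian ring $\mathcal R[s]$. So there is $i_0$ such that all of them lie in the ideal generated by $p_1,\dots,p_{i_0}$. On $\Theta\times\mathbb R^q$, the outcome of this test belongs to $\{1,\dots,i_0,\infty\}$.

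The runs of the original scheme that occur on $\Theta\times\mathbb R^q$ therefore form a finitely branching tree without infinite branches. This tree is finite. Let $k_0$ be the largest of the numbers $i_0$ at its nodes. For $k\ge k_0$, the modified and the original runs coincide at every point of $\Theta\times\mathbb R^q$. □

## 5 Computing the Calmness Modulus of the Argmin Mapping for Analytic Programs

We return to problem (1), with $\bar x\in\mathcal S(0,0)$. We assume that

**(H)** there are $t^1,\dots,t^l\in T$ with $T(\bar x)\subseteq\{t^1,\dots,t^l\}$, such that $f$ is analytic near $\bar x$ and $g$ has an analytic extension near each $(\bar x,t^i)$.

Every ordinary analytic program satisfies (H), with the list of all its indices. If $T$ is an interval and the data are analytic, then (H) holds unless every index is active. No constraint qualification is assumed, and $\bar x$ need not be isolated in $\mathcal S(0,0)$.

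The nominal data are collected in the germ

$$h(\xi,\theta):=\big(f(\bar x+\xi),\ g(\bar x+\xi,t^1+\theta),\dots,\ g(\bar x+\xi,t^l+\theta)\big).\tag{7}$$

**Theorem 5.1** *Fix $n$, $l$, $T$ and a semialgebraic norm. One can compute a sequence $\Phi_1,\Phi_2,\dots$ of semialgebraic functions with values in $[0,+\infty]$. Each is a function of $t^1,\dots,t^l$, of finitely many derivatives of $f$ at $\bar x$, and of finitely many derivatives of $g$ at the points $(\bar x,t^i)$. The sequence has the following properties.*

(i) *For every problem (1) and every $\bar x\in\mathcal S(0,0)$ satisfying (H), there is $k_0$ such that*

$$\operatorname{clm}\mathcal S((0,0),\bar x)=\Phi_k\qquad\text{for all }k\ge k_0.$$

(ii) *One $k_0$ serves any collection of such problems whose germs (7) belong to a Noetherian family, and in particular to a compact analytic family.*

*Proof* We first remove the infinite-dimensional parameter $b$. Suppose that $x\in\mathcal S(c,b)$ and $\|(c,b)\|\le\delta$. Put

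$$b^{x,\delta}(t):=\max\{g(x,t),-\delta\}.$$

This function is continuous, and $-\delta\le b^{x,\delta}\le b\le\delta$. Replacing $b$ by $b^{x,\delta}$ shrinks the feasible set and keeps $x$ feasible. So $x\in\mathcal S(c,b^{x,\delta})$. Hence $x\in\mathcal S(c,b)$ for some $b$ with $\|b\|_\infty\le\delta$ if and only if $g(x,\cdot)\le\delta$ on $T$ and $x\in\mathcal S(c,b^{x,\delta})$.

Next we localize the indices. Let $T_\varepsilon$ be the set of $t\in T$ within $\ell_\infty$-distance $\varepsilon$ of some $t^i$. Let $M_\varepsilon(\xi,c,\delta)$ be the conjunction of the following statements:

- $\|\xi\|_\infty<\varepsilon$, $\|c\|_*\le\delta$, and $g(\bar x+\xi,t)\le\delta$ for all $t\in T_\varepsilon$;
- $\xi$ is a local minimizer of $\zeta\mapsto f(\bar x+\zeta)+c'\zeta$ on the set of $\zeta\in[-\varepsilon,\varepsilon]^n$ satisfying

$$g(\bar x+\zeta,t)\le\max\{g(\bar x+\xi,t),-\delta\}\qquad\text{for all }t\in T_\varepsilon.$$

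Since $T$ and the norm are semialgebraic, these statements are elementary in the germ (7) and the parameters $t^i$.

Fix a small $\varepsilon>0$. By compactness and (H), $g(x,t)$ is bounded above by a negative constant for $t\in T\setminus T_\varepsilon$ and $x$ near $\bar x$. So those constraints are irrelevant when $\xi$ and $\delta$ are small. For such $\xi$ and $\delta$, the statement $M_\varepsilon(\xi,c,\delta)$ says exactly that $\bar x+\xi\in\mathcal S(c,b)$ for some $b$ with $\|(c,b)\|\le\delta$.

Let $\varphi$ be the following elementary formula, with parameter $s=(t^1,\dots,t^l,\kappa)$:

> There is $\rho>0$ such that, whenever $\|\xi\|\le\rho$, $\delta\le\rho$ and $M_\varepsilon(\xi,c,\delta)$ holds, some $\xi^0$ satisfies $M_\varepsilon(\xi^0,0,0)$ and $\|\xi-\xi^0\|\le\kappa\delta$.

If $\varphi$ holds for $\kappa\geq 0$, then $\kappa$ is a calmness constant. Conversely, if $\kappa$ is a calmness constant, then $\varphi$ holds for every larger number. Therefore

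$$\operatorname{clm}\mathcal S((0,0),\bar x)=\inf\{\kappa\ge0:\ (h,s)\text{ has the local property }\varphi\}.$$

Take the conditions $Z_k$ of Theorem 4.2, and define $\Phi_k:=\inf\{\kappa\ge0:Z_k\text{ holds}\}$. By (A), $\Phi_k$ is semialgebraic and can be computed. The index $k_0$ in Theorem 4.2 does not depend on $s$, and in particular not on $\kappa$. This proves (i) and (ii). □

Recall that a set is *semianalytic* if it is locally a Boolean combination of analytic inequalities. Projections of such sets need not be semianalytic. So the second assertion below does not follow from the definition of the modulus by quantifiers.

**Corollary 5.1** *Let the norm be semialgebraic.*

(i) *Under (H), the modulus $\operatorname{clm}\mathcal S((0,0),\bar x)$ is either $+\infty$ or algebraic over the field generated by the coordinates of the $t^i$ and the Taylor coefficients of (7).*

(ii) *Let $T$ be finite, and let the data be jointly analytic in $x$ and a parameter $\omega$. Write $\mathcal S_\omega$ for the corresponding mapping. Then the set of triples $(\omega,x,\kappa)$ with $x\in\mathcal S_\omega(0,0)$ and $\kappa=\operatorname{clm}\mathcal S_\omega((0,0),x)$ is semianalytic. So is the set of pairs $(\omega,x)$ with $x\in\mathcal S_\omega(0,0)$ at which calmness fails.*

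*Proof* A finite value of a semialgebraic function is algebraic over the field generated by its arguments. This gives (i).

For (ii), work on a compact neighborhood of a given $(\omega,x)$. Local minimality is the elementary property $M_\varepsilon(0,0,0)$. By Theorems 4.2 and 5.1, both sets are described there by polynomial inequalities in $\kappa$ and finitely many derivatives of the data. These derivatives are analytic in $(\omega,x)$. □

*Remark 5.1* The last step in the proof of Theorem 5.1 applies to any quantity obtained from an elementary local property by quantifying over $s$. For ordinary analytic programs, this covers the tilt stability modulus and the calmness and Lipschitz moduli of the Karush–Kuhn–Tucker mapping. It also covers the calmness modulus of a system $G(x)-b\in C$, with $G$ analytic and $C$ semialgebraic, such as a nonlinear matrix inequality.

## 6 Perspectives

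Three questions remain open here.

First, we have no bound for $k_0$, even for data built from elementary functions. Effective zero tests for differentially algebraic series [18] may make it possible to compute one.

Second, hypothesis (H) excludes semi-infinite programs with infinitely many active indices. For these, and for global minimizers of nonconvex programs, a formula would have to involve derivatives along a whole set. We also do not address the equality between the modulus and the bound by minimal Karush–Kuhn–Tucker sets, which [1] asks about for linear semi-infinite programs.

Third, Example 3.1 rules out $\mathcal C^\infty$ data, but it does not rule out quasianalytic classes. It is natural to ask whether the same schemes remain correct for them.

## 7 Conclusions

For analytic data, every elementary local property is decided by a terminating scheme of tests on the derivatives at the nominal point. This gives point-based formulas for the outer limit of subdifferentials of a max-function, and for the calmness moduli of feasible set and local minimizer mappings. Semi-infinite programs are covered when finitely many indices are active.

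The formulas require no convexity, constraint qualification, uniqueness or genericity. The order of the derivatives that they need is finite for each problem and bounded on compact analytic families, but it is unbounded over all problems.
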